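# Exact rates for least squares estimation with arbitrary penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the penalized least squares estimator $\hat g_n$ in fixed design regression, for an arbitrary class of functions and an arbitrary penalty. For sub-Gaussian errors, the loss $\|\hat g_n-g_0\|^2+\mathrm{pen}^2(\hat g_n)$ is known to be bounded in terms of an entropy integral. We replace this integral by a *relative* Gaussian width, and prove an oracle inequality with best possible constants, together with a matching lower bound. For a given error distribution, we show that the loss concentrates around a deterministic point for most noise levels. Neither convexity nor a curvature condition is needed. As an example, we find the critical constant in a Sobolev penalty.

## 1. Introduction

Suppose that we observe

$$Y_i=g_0(z_i)+W_i,\quad i=1,\ldots,n,$$

with $n\ge2$, fixed design points $z_i$, an unknown function $g_0$, and a centered error vector $W$. We identify a function with the vector of its values at the design points, and write $\langle f,g\rangle=\sum_i f(z_i)g(z_i)/n$ and $\|g\|^2=\langle g,g\rangle$. Distances and Lipschitz constants refer to this norm. Given a class $\mathcal G$ and a penalty $\mathrm{pen}:\mathcal G\to[0,\infty)$, let

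$$\hat g_n\in\arg\min_{g\in\mathcal G}\{\|Y-g\|^2+\mathrm{pen}^2(g)\}.$$

We assume that a measurable minimizer exists for every $Y$. Put

$$\tau^2(g|f)=\|g-f\|^2+\mathrm{pen}^2(g),\qquad \hat\tau=\tau(\hat g_n|g_0),$$

and note that $|\tau(g|f)-\tau(g|f')|\le\|f-f'\|$. Our starting point is Theorem 2.1 of van de Geer (2001). In it, $H(u,\cdot)$ is the logarithm of the $u$-covering number.

**Theorem 1.1.** *Suppose that*

$$W_1,\ldots,W_n\text{ are independent and centered, with }\max_i\mathbf Ee^{W_i^2/K^2}\le2.\tag{1.1}$$

*Fix $g_*\in\mathcal G$, and let $\mathcal G_*(\delta)=\{g\in\mathcal G:\tau(g|g_*)\le\delta\}$. Let $\Psi_*(\delta)\ge\delta\vee\int_0^\delta H^{1/2}(u,\mathcal G_*(\delta))du$, with $\Psi_*(\delta)/\delta^2$ non-increasing. There is a constant $c=c(K)$ such that, if $\sqrt n\delta_n^2\ge c\Psi_*(\delta_n)$ and $\delta\ge\delta_n$, then*

$$\mathbf P\big(\hat\tau^2\ge2(\tau^2(g_*|g_0)+\delta^2)\big)\le c\exp[-n\delta^2/c^2].$$

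Later upper bounds use the Gaussian width of a ball in place of its entropy integral (Massart (2007, Chapter 4), Wainwright (2019, Chapter 13)). For convex classes they hold with leading constant one (Bellec (2018)). Such bounds can still be too large by a power of $n$.

Chatterjee (2014) determined the loss to first order, for a convex class and Gaussian errors. His theorem was extended to convex penalties by Bellec (2017), van de Geer and Wainwright (2017) and Muro and van de Geer (2018). Prasadan and Neykov (2024) and Pathak and Zhivotovskiy (2026) develop the convex theory further.

Less is known without convexity. For bounded classes, Bartlett and Mendelson (2006) locate the excess risk among the near-maximizers of a deterministic function. Van de Geer and Wainwright (2017) obtain concentration when this function satisfies a curvature condition. In both papers, the function depends on the distribution of the data. We know of no geometric description of the worst-case loss under sub-Gaussian errors, even for convex classes.

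Theorem 2.1 gives such a description for every class and penalty, and it contains Theorem 1.1. Theorems 2.6 and 2.7 treat a given error distribution. Section 3 has examples, including those that show our bounds to be sharp, and Section 4 discusses the results.

Throughout, $Z$ is a standard normal vector in $\mathbf R^n$, and $\gamma(L)=\mathbf E\sup_{f\in L}\langle Z,f\rangle$ is the Gaussian width of a bounded set $L$. We use three known facts. For the first two, see Boucheron, Lugosi and Massart (2013). The third is due to Kwapień (1994).

(G1) If $f$ is 1-Lipschitz, then $\mathbf Ee^{x(f(\sigma Z)-\mathbf Ef(\sigma Z))}\le e^{x^2\sigma^2/(2n)}$ for all real $x$, and $\mathrm{var}\,f(\sigma Z)\le\sigma^2/n$.

(G2) If $L$ lies within distance $\delta$ of one of its points, then $\sqrt n\gamma(L)\le C\int_0^\delta H^{1/2}(u,L)du$, with $C$ universal.

(G3) If $f$ is convex and integrable, then $\mathbf P(f(Z)\le\mathbf Ef(Z))\ge1/2$.

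**Definition.** *We write $W\in\mathcal W(\sigma)$ if $\mathbf Ef(W)\le\mathbf Ef(\sigma Z)$ for all convex $f:\mathbf R^n\to\mathbf R$.*

Up to a universal factor in $\sigma$, this is the class of all centered sub-Gaussian vectors, with dependence allowed (van Handel (2025)). We only need the elementary independent case.

**Lemma 1.2.** *Condition (1.1) implies that $W\in\mathcal W(8K)$.*

**Proof.** For $y\ge0$ we have $\mathbf P(\pm W_i\ge y)\le2e^{-y^2/K^2}$, and

$$\mathbf P(Z_1\ge y)\ge\mathbf P(Z_1\ge|Z_2|,\ Z_1^2+Z_2^2\ge2y^2)=e^{-y^2}/4.$$

So for $x\ge0$,

$$\mathbf E(\pm W_i-x)_+\le\frac14\int_{8x}^\infty e^{-y^2/(8K)^2}dy\le\mathbf E(8KZ_i-x)_+.$$

Since both variables are centered, it follows that $\mathbf Ef(W_i)\le\mathbf Ef(8KZ_i)$ for convex $f$. Now replace the coordinates one at a time. □

## 2. Relative width and penalized least squares

Fix a function $h$. It takes over the role of $g_*$, but need not belong to $\mathcal G$, and $h=g_0$ is allowed. Write $\beta=\|h-g_0\|$. Let $T$ be the half-line of all $t$ such that $\tau(g|h)\le t$ for some $g\in\mathcal G$. For $t\in T$, let $\mathcal K(t)$ be the closure of

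$$\Big\{\int g\,d\nu(g):\ \int\tau^2(g|h)\,d\nu(g)\le t^2\Big\},\tag{2.1}$$

where $\nu$ runs over the finitely supported probability measures on $\mathcal G$. This set is convex, and lies within distance $t$ of $h$. When $\mathcal G$ and $\mathrm{pen}^2$ are convex, it is the closure of $\{g\in\mathcal G:\tau(g|h)\le t\}$.

For $t<r$ in $T$, we define the *relative width*

$$\Gamma(t,r)=\inf\{\gamma(L):\ \mathcal K(r)\subset\mathcal K(t)+L\}.$$

It measures only what must be added to the smaller set to cover the larger one. Taking for $L$ a translate of $\mathcal K(r)$ gives

$$\Gamma(t,r)\le\gamma(\mathcal K(r))\le r.\tag{2.2}$$

The *critical radius* at noise level $v$ is

$$R(v)=\inf\{r:\ 2v\,\Gamma(t,r)\le r^2-t^2\text{ for some }t<r\text{ in }T\}.$$

It depends only on the class, the penalty and $h$.

**Theorem 2.1.** *Let $\mathcal G$, pen, $g_0$ and $h$ be arbitrary.*

*(i) For all $W\in\mathcal W(\sigma)$, $s>1$ and $\delta>0$,*

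$$\mathbf P\Big(\hat\tau>R(s\sigma)+\frac{s+1}{s-1}\|h-g_0\|+\frac{2s}{s-1}\delta\Big)\le\exp\Big[-\frac{n\delta^2}{2\sigma^2}\Big].$$

*(ii) For all $0<s<1$ and $\delta>\sigma/\sqrt n$, there is a $W\in\mathcal W(\sigma)$ such that almost surely*

$$\hat\tau\ge R(s\sigma)-\frac{1+s}{1-s}\|h-g_0\|-\frac{2s}{1-s}\delta.$$

The proof rests on two lemmas. For $w\in\mathbf R^n$ and $t<r$ in $T$, let

$$S(t,w)=\sup_{f\in\mathcal K(t)}\langle w,f-h\rangle,\qquad D_{t,r}(w)=2\,\frac{S(r,w)-S(t,w)}{r^2-t^2},\qquad\psi_{t,r}=\frac{r-t}2D_{t,r}.$$

**Lemma 2.2.** *The slope $D_{t,r}(w)$ is non-negative, and non-increasing in $t$ and in $r$. The function $\psi_{t,r}$ is 1-Lipschitz. Moreover, $\hat\tau+\beta\in T$, and*

$$\hat\tau+\beta\ge r\ \text{ implies }\ \psi_{t,r}(W)\ge(r-t)/2-\beta,\tag{2.3}$$

$$\hat\tau+\beta\le t\ \text{ implies }\ \psi_{t,r}(W)\le(r-t)/2+\beta.\tag{2.4}$$

**Proof.** The function $S(t,w)$ is non-decreasing in $t$. Mixing two measures in (2.1) shows that it is concave in $t^2$. This gives the first claim. The second holds because $S(t,\cdot)$ is $t$-Lipschitz.

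Put $\hat r=\hat\tau+\beta$. Since $\tau(\hat g_n|h)\le\hat r$, we have $\hat r\in T$ and $\hat g_n\in\mathcal K(\hat r)$. By the definition of $\hat g_n$,

$$\hat\tau^2-\tau^2(g|g_0)\le2\langle W,\hat g_n-g\rangle\le2S(\hat r,W)-2\langle W,g-h\rangle,\quad g\in\mathcal G.$$

Let $q\in T$. If $\int\tau^2(g|h)d\nu\le q^2$, then $\int\tau^2(g|g_0)d\nu\le(q+\beta)^2$. Integrating the last display and optimizing over $\nu$, we find

$$(\hat r+q)(\hat r-q-2\beta)=\hat\tau^2-(q+\beta)^2\le2S(\hat r,W)-2S(q,W).$$

If $\hat r\ge r$, the choice $q=t$ gives $D_{t,r}(W)\ge D_{t,\hat r}(W)\ge1-2\beta/(r-t)$. If $\hat r\le t$, the choice $q=r$ gives $D_{t,r}(W)\le D_{\hat r,r}(W)\le1+2\beta/(r-t)$. □

The function $\psi_{t,r}$ is a difference of convex functions, so its mean need not be largest for Gaussian errors. We therefore work with convex majorants. For continuous $\psi$ of at most linear growth, define

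$$p(\psi)=\inf\{\mathbf E\phi(\sigma Z):\ \phi:\mathbf R^n\to\mathbf R\text{ convex},\ \phi\ge\psi\}.$$

This functional is monotone and sublinear, and $\psi(0)\le p(\psi)<\infty$.

**Lemma 2.3.** *Let $\psi$ be 1-Lipschitz.*

*(a) For all $W\in\mathcal W(\sigma)$ and $\delta>0$, we have $\mathbf P(\psi(W)\ge p(\psi)+\delta)\le\exp[-n\delta^2/(2\sigma^2)]$.*

*(b) For some $W\in\mathcal W(\sigma)$, we have $\psi(W)\ge p(\psi)-\sigma/\sqrt n$ almost surely.*

*(c) For $t<r$ in $T$, we have $p(D_{t,r})=2\sigma\Gamma(t,r)/(r^2-t^2)$.*

**Proof.** (a) Let $\phi\ge\psi$ be convex. Then $\tilde\phi(w)=\inf_{w'}\{\phi(w')+\|w-w'\|\}$ is convex and 1-Lipschitz, and $\psi\le\tilde\phi\le\phi$. For $x>0$, the function $e^{x\tilde\phi}$ is convex. So by (G1),

$$\mathbf Ee^{x\psi(W)}\le\mathbf Ee^{x\tilde\phi(\sigma Z)}\le\exp[x\mathbf E\phi(\sigma Z)+x^2\sigma^2/(2n)].$$

Take the infimum over $\phi$, and apply Markov's inequality with $x=n\delta/\sigma^2$.

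(b) Put $y=p(\psi)-\sigma/\sqrt n$. We first show that $p(\psi\wedge y)=y$. Otherwise, there is a convex $\phi\ge\psi\wedge y$ with $y'=\mathbf E\phi(\sigma Z)<y$. On the convex set $F=\{\phi\le y'\}$ we then have $\psi\le y'$. Hence $y'+\mathrm{dist}(\cdot,F)$ is a convex majorant of $\psi$. By (G3) and (G1), the variable $\mathrm{dist}(\sigma Z,F)$ has median zero and variance at most $\sigma^2/n$, so its mean is at most $\sigma/\sqrt n$. This yields the contradiction $p(\psi)\le y'+\sigma/\sqrt n<p(\psi)$.

By the Hahn–Banach theorem, there is a linear functional $\Lambda\le p$ with $\Lambda(\psi\wedge y)=y$. It is positive, because $p(f)\le0$ for $f\le0$. Also $\Lambda1=1$, because $p(\pm1)=\pm1$.

If $|f(w)|\le1+\|w\|$ and $f$ vanishes for $\|w\|\le2k$, where $k\ge1$, then $|f(w)|\le3(\|w\|-k)_+$. Thus $|\Lambda f|\le3\mathbf E(\|\sigma Z\|-k)_+$, which tends to zero as $k\to\infty$. The Riesz representation of $\Lambda$ on functions with compact support therefore extends to its whole domain. That is, $\Lambda f=\mathbf Ef(W)$ for some random vector $W$.

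For convex Lipschitz $f$, we have $\mathbf Ef(W)\le p(f)=\mathbf Ef(\sigma Z)$. Every convex function is an increasing limit of such functions, so $W\in\mathcal W(\sigma)$. Finally, $\mathbf E(\psi(W)\wedge y)=y$ means that $\psi(W)\ge y$ almost surely.

(c) Put $\xi=S(r,\cdot)-S(t,\cdot)$. If $\mathcal K(r)\subset\mathcal K(t)+L$, then the support function of $L$ is a convex majorant of $\xi$. Hence $p(\xi)\le\sigma\Gamma(t,r)$.

Conversely, let $\phi\ge\xi$ be convex, and put $\phi_0(w)=\inf_{c>0}c\,\phi(w/c)$. This function is convex and positively homogeneous. Since $\xi$ is positively homogeneous, $\xi\le\phi_0\le\phi$. So $\phi_0$ is the support function of a compact convex set $L$, and $\xi\le\phi_0$ says that $\mathcal K(r)\subset\mathcal K(t)+L$. Hence $\sigma\Gamma(t,r)\le\mathbf E\phi(\sigma Z)$. □

**Proof of Theorem 2.1.** By Lemma 2.3(c) and the monotonicity of the slopes, we have for $t<r$ in $T$,

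$$p(D_{t,r})\le1/s\ \text{ if }t>R(s\sigma),\qquad p(D_{t,r})>1/s\ \text{ if }r<R(s\sigma).\tag{2.5}$$

(i) Take $t>R(s\sigma)$ and $r=t+\frac{2s}{s-1}(\beta+\delta)$. If $\hat\tau\ge r-\beta$, then (2.3) and (2.5) give

$$\psi_{t,r}(W)\ge\frac{r-t}2-\beta=\frac{r-t}{2s}+\delta\ge p(\psi_{t,r})+\delta.$$

Apply Lemma 2.3(a), and let $t\downarrow R(s\sigma)$.

(ii) Put $t=R(s\sigma)-\frac{2s}{1-s}(\beta+\delta)$. We need $\hat\tau+\beta\ge t$, which is automatic if $t\notin T$. If $t\in T$, choose $\delta'\in(\sigma/\sqrt n,\delta)$ and put $r=t+\frac{2s}{1-s}(\beta+\delta')$. Then $r<R(s\sigma)$, so

$$p(\psi_{t,r})>\frac{r-t}{2s}=\frac{r-t}2+\beta+\delta'.$$

Lemma 2.3(b) provides a $W\in\mathcal W(\sigma)$ with $\psi_{t,r}(W)>(r-t)/2+\beta$ almost surely. By (2.4), this implies $\hat\tau+\beta>t$. □

Taking $s=1/2$ in (ii), and integrating the tail in (i) with $s=2$, we obtain the worst-case risk.

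**Corollary 2.4.** *For $h=g_0$,*

$$R(\sigma/2)-\frac{2\sigma}{\sqrt n}\le\sup_{W\in\mathcal W(\sigma)}(\mathbf E\hat\tau^2)^{1/2}\le R(2\sigma)+\frac{6\sigma}{\sqrt n}.$$

The entropy condition of Theorem 1.1 is one way to bound $R$.

**Corollary 2.5.** *In the setting of Theorem 1.1, let $0<\epsilon\le1$, and suppose that $\sqrt n\delta_n^2\ge C_1K\Psi_*(\delta_n)/\epsilon$, where $C_1$ is a suitable universal constant. Then for all $\delta>0$,*

$$\mathbf P\big(\hat\tau>\max\{(1+\epsilon)\tau(g_*|g_0),\delta_n\}+\delta\big)\le\exp\Big[-\frac{n\delta^2}{2048K^2}\Big].$$

**Proof.** Take $h=g_0$, $t=\tau(g_*|g_0)$, $r=\max\{(1+\epsilon)t,\delta_n\}$ and $q=2r$. Define

$$U_j=\sup_{g\in\mathcal G_*(2^jq)}\langle Z,g-g_*\rangle\ge0,\qquad U=\sup_{j\ge0}4^{-j}U_j.$$

By (G2), $\sqrt n\,\mathbf EU_j\le C4^j\Psi_*(q)$. By (G1), $\sqrt n\,\mathbf E|U_j-\mathbf EU_j|\le2^jq$. Hence $\sqrt n\,\mathbf EU\le(C+2)\Psi_*(q)$.

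Every $g\in\mathcal G$ satisfies $\langle Z,g-g_*\rangle\le(1+4\tau^2(g|g_*)/q^2)U$. The measures that define $\mathcal K(r)$ have $\int\tau^2(g|g_*)d\nu\le q^2$. So by (2.2),

$$\Gamma(t,r)\le5\mathbf EU\le\frac{20(C+2)\epsilon r^2}{C_1K}.$$

For $C_1$ large enough, this gives $32K\Gamma(t,r)\le\epsilon r^2/2\le r^2-t^2$. Thus $R(16K)\le r$. Now apply Theorem 2.1(i) with $\sigma=8K$ and $s=2$. □

Theorem 1.1 follows by taking $\epsilon=1/10$ and using $\max\{1.1t,\delta\}+\delta/3<\sqrt{2(t^2+\delta^2)}$.

We now consider a given error distribution. Replacing $p$ by the expectation leads to

$$\rho(s)=\inf\{r:\ \mathbf ED_{t,r}(W)\le1/s\text{ for some }t<r\text{ in }T\}.$$

As in (2.5),

$$\mathbf ED_{t,r}(W)\le1/s\ \text{ if }t>\rho(s),\qquad\mathbf ED_{t,r}(W)>1/s\ \text{ if }r<\rho(s).\tag{2.6}$$

So $2s\mathbf ES(t,W)-t^2$ increases up to $t=\rho(s)$ and is non-increasing afterwards. For a convex class without penalty, Gaussian errors and $h=g_0$, the point $\rho(1)$ is that of Chatterjee (2014).

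Suppose that for all convex 1-Lipschitz $f$ and all real $x$,

$$\mathbf Ee^{x(f(W)-\mathbf Ef(W))}\le e^{x^2\kappa^2/(2n)}.\tag{2.7}$$

This holds with $\kappa=\sigma$ when $W=\sigma Z$. Under (1.1), it holds with $\kappa$ a universal multiple of $K\sqrt{\log n}$ (Klochkov and Zhivotovskiy (2020, Lemma 1.4)).

**Theorem 2.6.** *Under (2.7), we have for all $s>0$ and $\delta>0$,*

$$\mathbf P\big((s-1)(\hat\tau-\rho(s))>(s+1)\|h-g_0\|+2s\delta\big)\le\exp\Big[-\frac{n\delta^2}{2\kappa^2}\Big].$$

This is an upper bound on $\hat\tau$ for $s>1$, and a lower bound for $s<1$.

**Proof.** The function $\psi_{t,r}$ is a convex combination of a convex and a concave 1-Lipschitz function, with weights $r/(r+t)$ and $t/(r+t)$. By convexity of the exponential, it satisfies (2.7). For $s>1$, repeat the proof of Theorem 2.1(i), with (2.6) in place of (2.5).

For $s<1$, take $r<\rho(s)$ and $t=r-\frac{2s}{1-s}(\beta+\delta)$. The event $\{\hat\tau+\beta\le t\}$ is empty if $t\notin T$. Otherwise, by (2.4) and (2.6), it implies that $\psi_{t,r}(W)\le\mathbf E\psi_{t,r}(W)-\delta$. Apply Markov's inequality, and let $r\uparrow\rho(s)$. □

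Without convexity, $\rho$ can jump, and at a jump the loss need not concentrate (Subsection 3.3). The next theorem shows that such noise levels are rare. It only requires that

$$\mathrm{var}\,f(W)\le\kappa^2/n\quad\text{for all convex 1-Lipschitz }f.\tag{2.8}$$

Condition (2.8) follows from (2.7). It also holds for all independent centered errors with finite variance, with $\kappa^2=2\mathbf E\max_iW_i^2$. Indeed, convexity and the Efron–Stein inequality give $\mathrm{var}\,f(W)\le\mathbf E\sum_i(\partial_if(W))^2(W_i^2+\mathbf EW_i^2)$, where the subgradient satisfies $\sum_i(\partial_if)^2\le1/n$.

**Theorem 2.7.** *Assume (2.8), take $h=g_0$, and suppose that $\rho(1)>0$. Let $\hat\tau_s$ be the value of $\hat\tau$ when the errors are $sW$. Then*

$$\int_1^\infty\mathbf E\,\frac{|\hat\tau_s-\rho(s)|}{\hat\tau_s\vee\rho(s)}\ \frac{ds}{s^2}\le6\Big(\frac{\kappa^2}{n\rho^2(1)}\Big)^{1/4}.$$

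**Proof.** Write $\rho_1=\rho(1)$, $t_0=\inf T$ and $\eta^2=\kappa/(\sqrt n\rho_1)$. For $t>t_0$, put $A(t)=\lim_{r\downarrow t}D_{t,r}(W)$. By monotone convergence, $\bar A(t)=\mathbf EA(t)$ equals $\lim_{r\downarrow t}\mathbf ED_{t,r}(W)$.

Apply Lemma 2.2 to the errors $sW$, with $\beta=0$. It shows that $A(t)\ge1/s$ if $t<\hat\tau_s$, and $A(t)\le1/s$ if $t>\hat\tau_s$. By (2.6), the same holds for $\bar A(t)$ and $\rho(s)$. So if $t$ lies strictly between $\hat\tau_s$ and $\rho(s)$, then $1/s$ lies between $A(t)$ and $\bar A(t)$. For such $t$, and $s\ge1$, we also have $\hat\tau_s\vee\rho(s)\ge t\vee\rho_1$. By Fubini's theorem, the integral in the statement is therefore at most

$$\int_{\rho_1}^\infty\mathbf E|A(t)-\bar A(t)|\,\frac{dt}t+\frac1{\rho_1}\int_{t_0}^{\rho_1}\mathbf E(1-A(t))_+\,dt.\tag{2.9}$$

For $r>t$, we have $A(t)\ge D_{t,r}(W)\ge A(r)$. By (2.8), the standard deviation of $D_{t,r}(W)$ is at most $2\kappa/(\sqrt n(r-t))$. Taking $r=(1+\eta)t$, we get

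$$\mathbf E|A(t)-\bar A(t)|=2\mathbf E(\bar A(t)-A(t))_+\le2\big(\bar A(t)-\bar A((1+\eta)t)\big)+\frac{2\kappa}{\sqrt n\eta t}.$$

Since $0\le\bar A\le1$ on $(\rho_1,\infty)$, the first term in (2.9) is at most $2\log(1+\eta)+2\eta\le4\eta$.

For $t<r<\rho_1$, we have $\mathbf ED_{t,r}(W)>1$. Letting $r\uparrow\rho_1$ gives

$$\mathbf E(1-A(t))_+\le1\wedge\frac{\kappa}{\sqrt n(\rho_1-t)}\le\Big(\frac{\kappa}{\sqrt n(\rho_1-t)}\Big)^{1/2}.$$

So the second term in (2.9) is at most $2\eta$. □

Thus, if $n\rho^2(1)/\kappa^2\to\infty$, then $\hat\tau_s/\rho(s)\to1$ in probability, outside a set of noise levels whose measure under $ds/s^2$ tends to zero.

**Remark.** When the penalty is much larger than the estimation error, as in soft thresholding, one wants results for $\|\hat g_n-g_0\|$ itself. For this, replace $\tau(g|f)$ by $\|g-f\|$, and put

$$S(t,w)=\sup\Big\{\int\big(\langle w,g-h\rangle-\tfrac12\mathrm{pen}^2(g)\big)d\nu:\ \int\|g-h\|^2d\nu\le t^2\Big\}.$$

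Lemma 2.2 and Theorem 2.6 hold with the same proofs. So does Theorem 2.1, if the inequality defining $R(s\sigma)$ is read as $p(D_{t,r})\le1/s$. In Theorem 2.7, both the errors and $\mathrm{pen}^2$ are then multiplied by $s$.

## 3. Examples

**3.1. A Sobolev penalty with unknown smoothness.** Let the design points be distinct points of $[0,1]$, and let $I_m^2(g)=\int_0^1|g^{(m)}|^2$. On the class of functions for which it is finite, consider the non-convex penalty

$$\mathrm{pen}^2(g)=\inf_{\lambda>0}\ \min_{1\le m\le m_{\max}}\Big\{\lambda^2I_m^2(g)+\frac{\lambda_0^2}{n\lambda^{1/m}}\Big\}.$$

Lemma 3.7 of van de Geer (2001) requires $\lambda_0^2$ of order $m_{\max}^3$, which costs a factor in the rate. Section 4 of that paper attributes this loss to the estimator. We show that a fixed $\lambda_0$ suffices.

For each $m$, diagonalize the quadratic form $\inf\{I_m^2(f):\|f-g\|=0\}$ in an orthonormal basis, with eigenvalues $\mu_1\le\ldots\le\mu_n$. Put $\omega_k=1/(1+\lambda^2\mu_k)$, and suppose that

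$$\sum_{k=1}^n\omega_k\le B\lambda^{-1/m}+B_0\quad\text{for all }\lambda>0,\ m\le m_{\max}.\tag{3.1}$$

**Lemma 3.1.** *Suppose that (3.1) holds, $W\in\mathcal W(\sigma)$ and $\lambda_0^2>B\sigma^2$. Then, with $C$ depending only on $\lambda_0^2/(B\sigma^2)$,*

$$\mathbf E\hat\tau^2\le C\Big(\mathrm{pen}^2(g_0)+\sigma^2\,\frac{1+B_0+\log m_{\max}}n\Big).$$

**Proof.** Take $h=g_0$, and choose $0<a<1$ such that $\zeta=a^2\lambda_0^2/(B\sigma^2)>1$. We have

$$2S(r,\sigma Z)-ar^2\le\sup_g\{2\langle\sigma Z,g-g_0\rangle-a\tau^2(g|g_0)\}.$$

Fix $m$ and $\lambda$ in the penalty, and let $V_k$ and $\alpha_k$ be the coefficients of $\sigma Z$ and $g_0$. Maximizing over each coefficient of $g$, and using (3.1), bounds the corresponding supremum by

$$\frac1a\sum_k\omega_k\Big(V_k^2-\frac{\zeta\sigma^2}n\Big)+\sum_k(1-\omega_k)(-2V_k\alpha_k-a\alpha_k^2)+\frac{\zeta\sigma^2B_0}{an}.$$

The weights $\omega_k$ lie in $[0,1]$ and decrease in $k$. As in Kneip (1994), we exploit this ordering. Summation by parts bounds the two sums, uniformly in $\lambda$, by

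$$\max_{0\le j\le n}\sum_{k\le j}\Big(V_k^2-\frac{\zeta\sigma^2}n\Big)\quad\text{and}\quad\max_{0\le j\le n}\sum_{k>j}(-2V_k\alpha_k-a\alpha_k^2).$$

By the maximal inequality for exponential supermartingales, each of these exceeds $x\sigma^2/n$ with probability at most $e^{-cx}$, where $c=c(a,\zeta)>0$. A union bound over $m$, together with (2.2), gives

$$2\sigma\Gamma(t,r)\le ar^2+\Delta,\qquad\Delta=C'\sigma^2(1+B_0+\log m_{\max})/n,$$

with $C'=C'(a,\zeta)$. Taking $t=\mathrm{pen}(g_0)$ and $1<s<1/a$, we find $R^2(s\sigma)\le(\mathrm{pen}^2(g_0)+s\Delta)/(1-sa)$. Now integrate the bound of Theorem 2.1(i). □

**Lemma 3.2.** *For every such design, (3.1) holds with $B=4\pi e$ and $B_0=2m_{\max}$.*

**Proof.** For $1\le j\le n$, cut $[0,1]$ into at most $2j$ intervals, each of length at most $1/j$ and containing at most $2n/j$ design points. By Taylor's formula, the distance from $g$ to the piecewise polynomials of degree less than $m$ is at most

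$$\frac{\sqrt2\,j^{-m}}{(m-1)!}I_m(g)\le\Big(\frac{2e}{jm}\Big)^mI_m(g).$$

These piecewise polynomials form a space of dimension at most $2jm$. Hence $\mu_k\ge(jm/(2e))^{2m}$ for $k>2jm$. For $k>2m$, the largest such $j$ gives $\mu_k\ge(k/(8e))^{2m}$. It remains to use $\int_0^\infty(1+x^{2m})^{-1}dx\le\pi/2$. □

So under (1.1), we may take $\lambda_0=48K$ and $m_{\max}=\lceil\log n\rceil$. The risk is then $O(n^{-2m/(2m+1)})$ for every fixed $m$ with $I_m(g_0)$ bounded, without a logarithmic factor.

In the sequence space formulation, where $I_m^2(g)=\sum_kk^{2m}\alpha_k^2$ for $g$ with coefficients $\alpha_k$, the critical constant can be found exactly. Here (3.1) holds with $B=\pi/2$ and $B_0=0$. So Lemma 3.1 applies as soon as $\lambda_0^2>\pi\sigma^2/2$.

**Lemma 3.3.** *In the sequence space formulation, let $W=\sigma Z$, $g_0=0$ and $0<\lambda_0^2<\pi\sigma^2/2$. Then $\mathbf P(\hat\tau\ge c)\to1$ for some $c>0$.*

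**Proof.** Take $h=0$, fix $t>0$, and put $m=1$ and $\lambda=2\lambda_0^2/(nt^2)$. The set $\mathcal K(t)$ contains the ellipsoid $\sum_k\alpha_k^2/\omega_k\le t^2/2$. So $S(t,W)\ge t(\sum_k\omega_kV_k^2/2)^{1/2}$, and by the law of large numbers,

$$\liminf_{n\to\infty}2\mathbf ES(t,W)\ge t^2\,\frac\sigma{\lambda_0}\arctan^{1/2}(2\lambda_0^2/t^2).$$

For $t$ small and $s<1$ close to one, $2s\mathbf ES(t,W)-t^2$ is thus eventually at least some $c'>0$. Since $\mathbf ES(r,W)\le\sigma r$ for all $r$, this forces $\rho(s)\ge c'/(2\sigma)$. Apply Theorem 2.6. □

**3.2. Why the width has to be relative.** Let $\mathcal G=\mathcal G_0+\mathcal N$, without penalty, where all functions in $\mathcal N$ have norm at most $\epsilon>0$. Let the subscript 0 refer to the class $\mathcal G_0$, and let $\bar{\mathcal N}$ be the closed convex hull of $\mathcal N$. Then

$$\mathcal K_0(t-\epsilon)+\bar{\mathcal N}\subset\mathcal K(t),\qquad\mathcal K(r)\subset\mathcal K_0(r+\epsilon)+\bar{\mathcal N},$$

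so $\Gamma(t,r)\le\Gamma_0(t-\epsilon,r+\epsilon)$. For $t>R_0(2v)+\epsilon$ and $r=t+2\epsilon$, Lemma 2.3(c) and (2.5) give

$$4v\Gamma(t,r)\le(r+\epsilon)^2-(t-\epsilon)^2=2(r^2-t^2).$$

Hence $R(v)\le R_0(2v)+3\epsilon$, whatever the entropy of $\mathcal N$. When $\mathcal N$ is the whole ball of radius $\epsilon\le\sigma$, its width is of order $\epsilon$. Bounds that equate $\delta_n^2$ to the ordinary width or entropy integral then give at best the order $\sqrt{\sigma\epsilon}$.

Nor can one replace $R$ by the radius $\rho$ for Gaussian errors. Let $n=2N+1$, and let $e$ be a unit vector supported on the last design point. Let $\mathbb S_1$ and $\mathbb S_2$ be the sets of functions of norm $n^{-1/2}$ supported on the first $N$ points and on the next $N$ points. Take $\mathcal G=\mathbb S_1\cup(n^{-1/4}e+\mathbb S_2)$, $g_0=0$ and no penalty. If $\chi_1$ and $\chi_2$ are the norms of the errors on the two blocks, the estimator lies in the second piece when

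$$2\chi_2-2\chi_1+2n^{1/4}\langle W,e\rangle>1.$$

For $W=Z$, the left hand side tends to zero, so $\hat\tau=n^{-1/2}$ with probability tending to one. If the first $N$ errors are set to zero, it tends to $\sqrt2$, and the loss increases to at least $n^{-1/4}$.

**3.3. Sharpness of the bounds.** Take no penalty, $h=0$ and $W=\sigma Z$, in units such that $\sigma=\sqrt n$. For an orthonormal basis $e_1,\ldots,e_n$, the variables $V_j=\langle W,e_j\rangle$ are then independent and standard normal. Let $\mathbb S$ be the sphere of radius $N^{-1/2}$ in the span of the last $N$ basis vectors, with $n-N$ fixed. As $N\to\infty$, the set $u+x\mathbb S$ shrinks to $u$, while the maximum of $\langle W,g\rangle$ over it tends to $\langle W,u\rangle+x$ in $L_1$. We compute with these limits. The conclusions hold for large $N$, up to an arbitrarily small error.

*The constants.* Fix $s\ge1$ and $d\ge2s$. Let $\mu=d/(2s)-1$ and $\mathcal G=\{0\}\cup(de_1+d\mu\mathbb S)$. For $0<r\le d$, the function $D_{0,r}$ is convex, and

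$$p(D_{0,r})=\mathbf ED_{0,r}(W)=2\mathbf E(V_1+\mu)_+/d<1/s.$$

So $R(s\sigma)=\rho(s)=0$. If $g_0=\beta e_1$, the estimator lies in the second piece when $V_1>\frac{s-1}{2s}d+1-\beta$. For $s=1$ and $\beta=0$, the loss is thus $d$ with probability $\mathbf P(V_1>1)$, however large $d$ is. A change of noise level is therefore unavoidable.

For $s>1$, write $d=\frac{2s}{s-1}(\beta+x)$ with $x\ge0$. Then

$$\hat\tau=\frac{s+1}{s-1}\beta+\frac{2s}{s-1}x\quad\text{with probability }\mathbf P(V_1>x+1).$$

Let $\beta\to\infty$ with $x=0$, or $x\to\infty$ with $\beta=0$. This shows that neither coefficient in Theorem 2.1(i) can be lowered, for any $s>1$.

*The power $1/4$.* For an integer $k\ge1$, take $g_0=0$ and $\mathcal G=\bigcup_{j=1}^{3k}(jke_j+jk^3\mathbb S)$. Since $2\mathbf ES(k^2,W)-k^4\ge k^4$ and $2\mathbf ES(t,W)\le6k^2t$, we have $\rho(1)\ge k^2/6$. So the bound of Theorem 2.7 is $O(1/k)$.

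For $1\le s\le2$, we have $\hat\tau_s=jk$, where $j$ maximizes $2sjkV_j-k^2(j-sk)^2$. Any fixed index is beaten by one of $\lfloor sk\rfloor$ and $\lfloor sk\rfloor+1$ with probability at least $\mathbf P(V_1>1/2)$. With at least this probability, the relative distance from $\hat\tau_s$ to any given number is at least $1/(7k)$. So the order in Theorem 2.7 cannot be improved, for any deterministic centering.

*The logarithm.* Finally, let the errors be independent, equal to $\pm K\sqrt{\log n}$ with probability $1/(2n)$ each, and zero otherwise. They satisfy (1.1). For $\mathcal G=\mathbf R^n$, no penalty and $h=g_0$, we have $\rho(1/2)=\mathbf E\|W\|/2\ge\frac14K\sqrt{\log n/n}$. But $\hat\tau=\|W\|$ vanishes with probability at least $1/4$. So under (1.1), Theorem 2.6 does need $\kappa$ of order $K\sqrt{\log n}$.

## 4. Conclusion

For every class and penalty, the relative width determines the worst-case loss under sub-Gaussian errors, up to a small change of the noise level and a term of order $\sigma/\sqrt n$. Entropy integrals remain useful as a way of bounding it.

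The results have limitations. The least favourable errors in Theorem 2.1(ii) may be dependent. For independent errors, the two-sided statement is Theorem 2.6, whose radius depends on their distribution. The relative width can be hard to compute. For convex problems with Gaussian errors, van de Geer and Wainwright (2017) have tighter concentration of the estimation error around its mean, which Subsection 3.3 shows to be false for general classes.

Several ingredients come from earlier work. Locating the loss through the slopes of a concave function is the method of Chatterjee (2014). Here, the mixtures in (2.1) supply the concavity. The Hahn–Banach argument in Lemma 2.3(b) is in the tradition of Strassen (1965). Dadush, Garg, Lovett and Nikolov (2019) use a related duality between sub-Gaussian distributions and convex sets of Gaussian measure $1/2$. The averaging in Theorem 2.7 is inspired by averaging over the temperature in spin glasses (Ghirlanda and Guerra (1998)), and integrals over the noise level also occur in Pathak and Zhivotovskiy (2026). The threshold in Subsection 3.1 is a minimal penalty in the sense of Birgé and Massart (2007).
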